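\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\la{\langle}
\def\ra{\rangle}
\def\e{\varepsilon}
\def\ph{\varphi}
\def\al{\alpha}
\def\be{\beta}
\def\th{\theta}
\def\lm{\lambda}
\def\ox{\bar x}
\def\ou{\bar u}
\def\dist{{\rm dist}}
\def\qed{\hfill$\Box$\medskip}
\begin{document}

\begin{center}
{\bf A CONVERSE TO THE MAXIMUM PRINCIPLE\\ FOR CONTROLLED SWEEPING PROCESSES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} We study the Mayer problem with a free right endpoint and a ${\cal C}^1$ cost for an autonomous sweeping process over an arbitrary convex polyhedron. Measurable controls enter a perturbation that is smooth in the state. We first prove a first variation formula. If the controls of a one-parameter family of processes are Lipschitz in the parameter with values in $L^1$, and the initial states and end times are Lipschitz as well, then for almost every parameter {\em every} multiplier of the maximum principle with constant Hamiltonian preserves the Poincar\'e--Cartan form. Nothing is assumed about the angles of the polyhedron, the contact sets, or the dependence of the multipliers on the parameter. We deduce necessary and sufficient conditions for global optimality. A field of processes, defined for all initial data and Lipschitz on each of countably many sets, is optimal if and only if its cost is continuous and its members satisfy the maximum principle together with two further conditions: constancy of the Hamiltonian, and an inequality for the sliding velocities at the initial point. Examples show that neither of the two can be omitted. The sufficiency part extends to curved sets, oblique reflection and state constraints, provided that the reaction coefficients are bounded and depend on the initial data in the same Lipschitz way.}

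\section{Introduction and Problem Formulation}

The subject of this paper is the following problem $(P)$. Given $t_0\in[0,T)$ and $x_0\in C$, minimize $\ph(x(T))$ over the pairs $(x(\cdot),u(\cdot))$ on $[t_0,T]$ with $x(t_0)=x_0$ and
\begin{equation}\label{sw}
\dot x(t)\in g\big(x(t),u(t)\big)-N\big(x(t);C\big),\qquad u(t)\in U\quad\mbox{a.e.}
\end{equation}
Here $N(\cdot;C)$ is the normal cone mapping of a nonempty convex polyhedron
\[
C:=\big\{x\in\R^n\;\big|\;\la a_j,x\ra\le c_j,\ j=1,\dots,s\big\},\qquad |a_j|=1 .
\]

Colombo, Mordukhovich and Nguyen \cite{cmn} obtained necessary optimality conditions for $(P)$ by discrete approximations, assuming that the optimal control has bounded variation and that the active normals are linearly independent. See \cite{cmnp} for a recent development of that method. Penalization has given maximum principles with measurable controls, first for smooth sets \cite{ac,pfs1} and then for sets with corners \cite{pfs2,nz,cz,bbr}. The results for corners restrict the angles between the normals; \cite{cz,bbr} require their Gram matrix to be diagonally dominant. These works have a common core: an adjoint arc of bounded variation driven by signed measures on the contact sets, a complementarity relation, and a maximum condition.

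Such conditions are derived in order to find optimal controls, and they are so used in \cite{cmn}. This raises the question of whether they can ever certify optimality. There is reason to doubt it, because at a corner the adjoint arc may jump in any direction spanned by the active normals. In Example~\ref{ex1} below the conditions of \cite{cmn} hold, with cost multiplier one, for a whole arc of controls along which the cost strictly decreases.

For ordinary differential equations the classical answer is that a sufficiently regular {\em field} of extremals is optimal. This goes back to Weierstrass and Hilbert, and in control theory to Boltyanskii \cite{bol}, Young \cite{young}, and Piccoli and Sussmann \cite{ps}. The key step is a first variation formula, also called the shadow price lemma \cite{sl}. The versions for state constraints and for broken extremals \cite{sch,sl,am} work arc by arc between finitely many regular junctions. That approach does not carry over to \eqref{sw}. The contact set of a trajectory can be an arbitrary closed set. Moreover, Brokate and Christof \cite{bc2} have shown that the solution map is not even directionally differentiable when $C$ has an obtuse angle. Beyond necessary conditions, the literature offers Hamilton--Jacobi characterizations \cite{cp}, which do not involve the adjoint arc, and a system equivalent to first-order stationarity for the scalar process \cite{bc1}. We know of no converse to the maximum principle for \eqref{sw}.

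Our goal is to prove one. The results below hold under (H1)--(H3) of Section~\ref{s2}, with no constraint qualification and no convexity of $g(x,U)$.
\begin{itemize}
\item Theorem~\ref{fv} is a first variation formula for families of processes with $L^1$-Lipschitz controls. It holds for almost every parameter and for all multipliers with constant Hamiltonian at once. In particular, the cost is constant along every Lipschitz path of extremals with the same initial data (Corollary~\ref{env}).
\item Theorem~\ref{main} states that a countably Lipschitz field on $[0,T]\times C$ is optimal {\em if and only if} it consists of extremals and its cost is continuous. The notion of extremal includes constancy of the Hamiltonian and a sliding condition at the initial point. The sufficiency part also has a local form.
\item For $g(x,u)=u$ and semialgebraic data, the Lipschitz hypothesis is not needed for fields of polygonal extremals (Corollary~\ref{poly}).
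\end{itemize}
We do not claim that a countably Lipschitz optimal field always exists. As in the classical theory, the theorem decides whether a given field is optimal.

The main difficulty is in Theorem~\ref{fv}. Instead of describing the junctions of a trajectory, we sort all pairs (parameter, time) into countably many classes according to the constraints that act before, at and after that time. By a classical theorem on contingents of plane sets \cite{saks}, for almost every parameter each such pair can be approached within its own class along a direction of finite slope. This supplies neighboring processes that have the same junction at a nearby time, and constancy of the Hamiltonian cancels the shift in time. The form of the conclusion, an identity for all multipliers at almost every point of a curve, is that of the conservative fields of Bolte and Pauwels \cite{bp}. See \cite{mp} for flows of Lipschitz vector fields.

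Section~\ref{s2} gives the assumptions and definitions, and Section~\ref{s3} the estimates that we need. Section~\ref{s4} proves the first variation formula. Section~\ref{s5} shows that local minimizers are extremals in our sense, and Section~\ref{s6} proves the converse. Section~\ref{s7} extends the sufficiency results to nonpolyhedral systems, and Section~\ref{s8} contains examples.

\section{Standing Assumptions and Basic Notions}\label{s2}

We assume throughout:\\[1ex]
{\bf(H1)} $U\subset\R^d$ is nonempty and compact.\\
{\bf(H2)} $g\colon\R^n\times U\to\R^n$ is bounded by $M$ and Lipschitz with constant $M$. It is differentiable in $x$, and $\nabla_xg$ is continuous.\\
{\bf(H3)} $\ph\colon\R^n\to\R$ is continuously differentiable.\\[1ex]
Put
\[
I(x):=\{j\mid\la a_j,x\ra=c_j\},\qquad E(S):={\rm span}\{a_j\mid j\in S\},\qquad E(x):=E(I(x)),
\]
and let $H(x,q):=\max_{u\in U}\la q,g(x,u)\ra$ be the Hamiltonian.

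A {\em process} on $[\al,\be]$, $\al<\be$, is a pair $(x,u)$ satisfying \eqref{sw}, where $u$ is measurable and $x\colon[\al,\be]\to C$ is absolutely continuous. Each control and each initial point in $C$ generate exactly one process \cite{et}. Its {\em reaction} is $\nu:=g(x,u)-\dot x$. The {\em sliding velocities} at $x\in C$ form the compact, possibly empty set
\[
\Sigma(x):=\big(g(x,U)-N(x;C)\big)\cap E(x)^\perp .
\]
If $j\in I(x(t))$, then $\la a_j,x(\cdot)\ra$ has a maximum at $t$. Hence every process satisfies
\begin{equation}\label{slide}
\dot x(t)\in\Sigma(x(t)),\qquad |\dot x(t)|^2+|\nu(t)|^2\le M^2\quad\mbox{a.e.}
\end{equation}
By monotonicity of the normal cone, solutions of $\dot x_i\in f_i(t)-N(x_i;C)$, $i=1,2$, satisfy
\begin{equation}\label{contr}
|x_1(t)-x_2(t)|\le|x_1(\al)-x_2(\al)|+\int_\al^t|f_1-f_2| .
\end{equation}

\begin{definition}\label{mult}
A {\sc multiplier} of a process $(x,u)$ on $[\al,\be]$ is a pair $(q,h)$, where $h\in\R$ and $q\colon(\al,\be)\to\R^n$ is right continuous and of bounded variation, such that:
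\begin{itemize}
\item[\bf(M1)] $dq=-\nabla_xg(x,u)^*q\,dt+\sum_ja_j\,d\gamma_j$, where $\gamma_j$ is a finite signed measure on $(\al,\be)$ concentrated on $\{t\mid j\in I(x(t))\}$;
\item[\bf(M2)] $\nu(t)\in{\rm cone}\{a_j\mid j\in I(x(t)),\ \la a_j,q(t)\ra=0\}$ for a.e.\ $t$;
\item[\bf(M3)] $\la q(t),g(x(t),u(t))\ra=H(x(t),q(t))$ for a.e.\ $t$;
\item[\bf(M4)] $H(x(t),q(t))=h$ for all $t\in(\al,\be)$.
\end{itemize}
A process on $[t_0,T]$ is an {\sc extremal} if it has a multiplier that also satisfies
\begin{itemize}
\item[\bf(M5)] $q(T-)+\nabla\ph(x(T))\in E(x(T))$;
\item[\bf(M6)] $\la q(t_0+),v\ra\le h$ for all $v\in\Sigma(x(t_0))$.
\end{itemize}
\end{definition}

The cone generated by the empty set is $\{0\}$. Conditions (M1)--(M3) and (M5) are the usual adjoint, complementarity, maximum and transversality conditions. Condition (M4) is classical for smooth autonomous systems; for sweeping processes, conditions on the maximized Hamiltonian appear in \cite{bbr}. The {\em sliding condition} (M6) follows from (M4) if $x(t_0)$ is an interior point, but not in general. Note that (M2)--(M4) give
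\begin{equation}\label{qx}
\la q(t),\dot x(t)\ra=h\quad\mbox{a.e.}
\end{equation}

\begin{definition}\label{fam}
Let $\Theta\subset\R^k$ be any set. Processes $(x_\th,u_\th)$ on intervals $[\al_\th,\be_\th]\subset[0,T]$, $\th\in\Theta$, form a {\sc Lipschitz family} if there is $L$ such that
\begin{equation}\label{lipfam}
|\al_\th-\al_{\th'}|+|\be_\th-\be_{\th'}|+|x_\th(\al_\th)-x_{\th'}(\al_{\th'})|+\int|u_\th-u_{\th'}|\,dt\le L|\th-\th'|
\end{equation}
for all $\th,\th'\in\Theta$. The integral is taken over the common part of the two intervals.
\end{definition}

Since the controls are compared in $L^1$, their switching times may move with $\th$ and may be infinite in number.

\section{Penalization and Lipschitz Estimates}\label{s3}

The results of this section are known in substance. Lemma~\ref{abs} is a dual form of the Lipschitz continuity of the polyhedral Skorokhod map \cite{di,kre}, and its Lyapunov function is of the kind used in that theory. Proposition~\ref{lip} is essentially the theorem of Desch and Turi \cite{dt}; see also \cite{bc2}. We include the short proofs.

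\begin{lemma}\label{abs}
There is $\kappa$, depending only on $a_1,\dots,a_s$, with the following property. If $\rho_j\ge0$ and $e$ are integrable on $[0,T]$ and $\dot z=e-\sum_j\rho_j\la a_j,z\ra a_j$, then
\[
\sum_j\int_0^T\rho_j|\la a_j,z\ra|\,dt\le\kappa\Big(|z(0)|+\int_0^T|e|\,dt\Big).
\]
\end{lemma}
{\bf Proof.} Let $E$ run over the subspaces $E(S)$, including $\{0\}$, and let $Q_E$ be the orthogonal projection onto $E^\perp$. Take $c>0$ such that $|Q_Ea_j|\ge c$ whenever $a_j\notin E$. Put
\[
R_0:=0,\qquad R_{k+1}^2:=R_k^2+c^{-2}(1+R_k)^2,\qquad\Gamma(y):=\max_E\big(R_{\dim E}^2+|Q_Ey|^2\big).
\]
Suppose that the maximum is attained at $E$, and let $k:=\dim E$. Comparison with $\{0\}$ gives $|y-Q_Ey|\le R_k$. If $a_j\notin E$, comparison with $E+\R a_j$ gives
\[
\frac{\la a_j,Q_Ey\ra^2}{|Q_Ea_j|^2}\ge R_{k+1}^2-R_k^2,\quad\mbox{and so}\quad|\la a_j,Q_Ey\ra|\ge1+R_k .
\]
If $a_j\in E$, then $\la a_j,Q_Ey\ra=0$. In both cases
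\begin{equation}\label{sign}
\big(\la a_j,y\ra-w\big)\la a_j,Q_Ey\ra\ge0\quad\mbox{whenever }|w|\le1 .
\end{equation}
Now put $w_j:={\rm sign}\la a_j,z\ra$ and solve $\dot y=\sum_j\rho_j(\la a_j,y\ra-w_j)a_j$ with $y(T)=0$. By \eqref{sign}, $\Gamma(y(\cdot))$ is nondecreasing. Hence $|y|^2\le\Gamma(y)\le\Gamma(0)\le R_n^2$. Integrating
\[
\frac{d}{dt}\la y,z\ra=\la y,e\ra-\sum_j\rho_j|\la a_j,z\ra|
\]
gives the assertion with $\kappa=R_n$. \qed

For $\e>0$ consider the convex ${\cal C}^2$ penalty $\Psi_\e(x):=\frac1{3\e}\sum_j(\la a_j,x\ra-c_j)_+^3$. Then
\[
\nabla\Psi_\e(x)=\sum_j\eta_j^\e(x)a_j,\qquad\nabla^2\Psi_\e(x)z=\sum_j\rho_j^\e(x)\la a_j,z\ra a_j,
\]
where $\eta_j^\e(x):=\e^{-1}(\la a_j,x\ra-c_j)_+^2$ and $\rho_j^\e(x):=2\e^{-1}(\la a_j,x\ra-c_j)_+$.

\begin{lemma}\label{pen}
Let $f(t,x)$ be measurable in $t$, bounded by $M'$, and $M'$-Lipschitz in $x$. Let $\dot x\in f(t,x)-N(x;C)$ and $\dot x_\e=f(t,x_\e)-\nabla\Psi_\e(x_\e)$ on $[0,T]$, with $x_\e(0)=x(0)\in C$. Then for all $j$
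\[
\la a_j,x_\e\ra-c_j\le K\e^{1/3},\qquad\|\eta_j^\e(x_\e)\|_{L^2}\le K,\qquad\|x_\e-x\|_\infty\le K\e^{1/6},
\]
where $K$ depends only on $M'$, $T$ and $C$.
\end{lemma}
{\bf Proof.} The inequality $\frac d{dt}\Psi_\e(x_\e)\le\frac12M'^2-\frac12|\nabla\Psi_\e(x_\e)|^2$ gives the first estimate and bounds $\nabla\Psi_\e(x_\e)$ in $L^2$. Hoffman's error bound \cite{hof} states that $\dist(y,C)\le K_0\max_j(\la a_j,y\ra-c_j)_+$. Writing $y^*$ for the projection of $y$ onto $C$, we get
\[
|\nabla\Psi_\e(y)|\,\dist(y,C)\ge\la\nabla\Psi_\e(y),y-y^*\ra\ge\sum_j\eta_j^\e(y)(\la a_j,y\ra-c_j)\ge K_0^{-1}\dist(y,C)\max_j\eta_j^\e(y).
\]
This yields the second estimate. The reaction of $x$ is bounded by $M'$, and $\la\nabla\Psi_\e(x_\e),x_\e-x\ra\ge0$. Therefore
\[
\tfrac12\tfrac d{dt}|x_\e-x|^2\le M'|x_\e-x|^2+M'\dist(x_\e,C),
\]
and Gronwall's lemma gives the third estimate. \qed

We extend each process to $\R$ by keeping $x$ constant and setting $\nu=0$ outside $[\al,\be]$.

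\begin{proposition}\label{lip}
For every Lipschitz family there is $L'$, depending only on $L$ and the data, such that
\begin{equation}\label{lipest}
\|x_{\th'}-x_\th\|_\infty+\int_\R\big(|\dot x_{\th'}-\dot x_\th|+|\nu_{\th'}-\nu_\th|\big)dt\le L'|\th'-\th| .
\end{equation}
\end{proposition}
{\bf Proof.} The extended arc solves $\dot x_\th\in f_\th(t)-N(x_\th;C)$, where $f_\th:=g(x_\th,u_\th)$ on $[\al_\th,\be_\th]$ and $f_\th:=0$ elsewhere. By \eqref{contr}, \eqref{lipfam} and Gronwall's lemma, $\th\mapsto x_\th$ is Lipschitz in the uniform norm. Hence $\th\mapsto f_\th$ is Lipschitz in $L^1$.

Let $y_\e$ and $y_\e'$ be the penalized solutions with the forces $f_\th$ and $f_{\th'}$. Since $\eta_j^\e$ is a nondecreasing function of $\la a_j,\cdot\ra$, we have $\eta_j^\e(y_\e')-\eta_j^\e(y_\e)=\rho_j\la a_j,y_\e'-y_\e\ra$ with bounded $\rho_j\ge0$. Lemma~\ref{abs} gives
\[
\int_0^T|\nabla\Psi_\e(y_\e')-\nabla\Psi_\e(y_\e)|\,dt\le\kappa\Big(|x_{\th'}(0)-x_\th(0)|+\int_0^T|f_{\th'}-f_\th|\,dt\Big).
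\]
By Lemma~\ref{pen}, the two gradients converge weakly in $L^2$ to $\nu_{\th'}$ and $\nu_\th$. So the same bound holds for $\int|\nu_{\th'}-\nu_\th|$, and \eqref{lipest} follows. \qed

\section{First Variation along Lipschitz Families}\label{s4}

We need the following classical property of plane sets; cf.\ \cite[Chapter~IX]{saks}. No measurability is assumed.

\begin{lemma}\label{slope}
For every set $G\subset\R^2$ there is a null set $Z\subset\R$ with the following property. If $(\th,\tau)\in G$, $\th\notin Z$ and $\sigma\in\{-1,1\}$, then there are $(\th_k,\tau_k)\in G$ with
\begin{equation}\label{seq}
\th_k\to\th,\qquad\sigma(\th_k-\th)>0,\qquad\tau_k-\tau=O(|\th_k-\th|).
\end{equation}
\end{lemma}
{\bf Proof.} By symmetry let $\sigma=1$. Let $B$ be the set of points of $G$ for which there is no such sequence. For each $(\th,\tau)\in B$ there is $\rho>0$ such that $|\tau'-\tau|\ge\th'-\th$ whenever $(\th',\tau')\in G$ and $0<\th'-\th<\rho$. Hence $B$ is a countable union of sets in which any two points satisfy $|\th'-\th|\le|\tau'-\tau|$. Each of these sets has the form $\{(\ell(\tau),\tau)\mid\tau\in A\}$ with a Lipschitz function $\ell\colon\R\to\R$.

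Suppose that $\tau\in A$ is a two-sided accumulation point of $A$ and that $\ell'(\tau)$ exists and is nonzero. Approaching $\tau$ within $A$ from the side on which $\ell>\ell(\tau)$ gives a sequence as in \eqref{seq}, which is impossible. So $A$ is contained in the union of a null set and $\{\ell'=0\}$. Both have null images under $\ell$. Thus the projection of $B$ onto the $\th$-axis is null. \qed

Derivatives with respect to $\th\in\Theta\subset\R$ are taken relative to $\Theta$.

\begin{theorem}\label{fv}
Let $(x_\th,u_\th)$, $\th\in\Theta\subset\R$, be a Lipschitz family. Then there is a null set $Z$ such that, for every $\th\in\Theta\setminus Z$ and every multiplier $(q,h)$ of $(x_\th,u_\th)$,
\begin{equation}\label{pc}
\Big\la q(\be_\th-),\frac d{d\th}\big[x_\th(\be_\th)\big]\Big\ra-h\frac{d\be_\th}{d\th}
=\Big\la q(\al_\th+),\frac d{d\th}\big[x_\th(\al_\th)\big]\Big\ra-h\frac{d\al_\th}{d\th}.
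\end{equation}
\end{theorem}

The set $Z$ depends only on the family. The other members of the family need not have multipliers.\medskip

\noindent{\bf Proof.} {\bf Step 1:} {\em The exceptional set.} For rationals $r<r'$ and index sets $I,S^-,S^+\subset\{1,\dots,s\}$, let $G(r,r',I,S^-,S^+)$ be the set of all $(\th,\tau)\in\Theta\times(r,r')$ such that
\begin{equation}\label{class}
I\subset I(x_\th(\tau)),\qquad\nu_\th(t)\in E(S^-)\ \mbox{ a.e.\ on }(r,\tau),\qquad\nu_\th(t)\in E(S^+)\ \mbox{ a.e.\ on }(\tau,r').
\end{equation}
Consider also its two subsets on which $\tau=\al_\th$ and $\tau=\be_\th$, respectively. This gives countably many plane sets. Choose a null set $Z$ such that every $\th\in\Theta\setminus Z$ has the following properties.
\begin{itemize}
\item[(Z1)] The conclusion of Lemma~\ref{slope} holds at $\th$ for each of these sets.
\item[(Z2)] $\th$ is a two-sided accumulation point of $\Theta$. The derivatives of $\al_\th$ and $\be_\th$ exist, and so does $\xi(r):=\frac d{d\th}x_\th(r)$ for every $r\in\Q$.
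\item[(Z3)] For every $r\in\Q$ the following limit exists:
\[
m(r):=\lim_{\Theta\ni\th'\to\th}\frac1{|\th'-\th|}\int_{-\infty}^r\big(|\dot x_{\th'}-\dot x_\th|+|\nu_{\th'}-\nu_\th|\big)dt .
\]
\end{itemize}
Properties (Z2) and (Z3) hold almost everywhere by Proposition~\ref{lip}. Indeed, a Lipschitz map from $\Theta$ to a Banach space extends to a Lipschitz curve on $\R$, and $m(r)$ is the metric derivative of such a curve in $L^1$, which exists a.e.\ \cite[Theorem~1.1.2]{ags}. The derivatives in \eqref{pc} are $\xi(r)$ for $r>T$ and $r<0$, so they exist as well.\medskip

\noindent{\bf Step 2:} {\em Reduction to a local estimate.} Fix $\th\in\Theta\setminus Z$ and a multiplier $(q,h)$, and omit the subscript $\th$. For rational $r\in(\al,\be)$ put $\chi(r):=\la q(r),\xi(r)\ra$. For $r>\be$ let $\chi(r)$ be the left-hand side of \eqref{pc}, and for $r<\al$ let it be the right-hand side. The function
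\[
\mu(r):=m(r)+\sum_j|\gamma_j|\big((-\infty,r]\big)
\]
is nonnegative, bounded and nondecreasing on $\Q$. We claim that for every $\e>0$ and $\tau\in[\al,\be]$ there is $\rho>0$ such that
\begin{equation}\label{local}
|\chi(r')-\chi(r)|\le4\e\big(\mu(r')-\mu(r)\big)\quad\mbox{for all rationals }\tau-\rho<r<\tau<r'<\tau+\rho .
\end{equation}

This claim implies the theorem. Decrease $\rho$ so that $(\tau-\rho,\tau+\rho)$ contains neither $\al$ nor $\be$, except as its center. Take a minimal finite cover of $[\al,\be]$ by these intervals, with centers $\al=\tau^1<\dots<\tau^N=\be$. Consecutive intervals overlap between their centers. So there are rationals $r^0<\tau^1<r^1<\dots<\tau^N<r^N$ such that $r^{i-1}$ and $r^i$ lie in the $i$th interval. Summing \eqref{local} shows that the two sides of \eqref{pc} differ by at most $4\e\sup\mu$, and $\e$ is arbitrary.\medskip

\noindent{\bf Step 3:} {\em Neighboring processes with the same junction.} Fix $\e$ and $\tau$. Put
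\[
q^\pm:=q(\tau\pm),\qquad S^\pm:=\{j\mid\la a_j,q^\pm\ra=0\}.
\]
If $\tau=\al$, only $q^+$ is used and we set $S^-:=\emptyset$. If $\tau=\be$, only $q^-$ is used and we set $S^+:=\emptyset$.

If $\tau>\al$, all rationals $r<\tau$ close enough to $\tau$ satisfy $r>\al$ and
\begin{itemize}
\item[(a)] $|q(t)-q^-|\le\e$ on $[r,\tau)$;
\item[(b)] $\la a_j,q(t)\ra\ne0$ on $[r,\tau)$ for all $j\notin S^-$;
\item[(c)] $m(r'')-m(r)\le\e$ for all rationals $r''\in(r,\tau)$.
\end{itemize}
If $\tau<\be$, all rationals $r'>\tau$ close enough to $\tau$ satisfy $r'<\be$ and the symmetric conditions on $(\tau,r']$. This determines $\rho$. Fix such $r$ and $r'$. By (b) and (M2),
\[
(\th,\tau)\in G:=G(r,r',I(x(\tau)),S^-,S^+).
\]
Fix $\sigma\in\{-1,1\}$. By (Z1) there are $(\th_k,\tau_k)\in G$ satisfying \eqref{seq}. If $\tau=\al$ we take them with $\tau_k=\al_{\th_k}$, and if $\tau=\be$ with $\tau_k=\be_{\th_k}$. Write $(x_k,u_k,\nu_k)$ for the process with parameter $\th_k$, and put
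\[
\delta_k:=|\th_k-\th|,\qquad z_k:=x_k-x,\qquad\Delta_k^\pm:=\la q^\pm,x_k(\tau_k)-x(\tau)\ra-h(\tau_k-\tau).
\]
Then $\|z_k\|_\infty=O(\delta_k)$ and $\tau_k-\tau=O(\delta_k)$.\medskip

\noindent{\bf Step 4:} {\em The estimate to the left of $\tau$.} Let $\tau>\al$. We show that
\begin{equation}\label{left}
\limsup_{k\to\infty}\frac{\Delta_k^-}{\delta_k}\le\sigma\chi(r)+2\e\big(\mu(r')-\mu(r)\big).
\end{equation}
For large $k$ the pair $(x_k,u_k)$ satisfies \eqref{sw} on $[r,\tau_k]$. Put $t_k:=\min\{\tau,\tau_k\}$. Integration by parts and (M1) give
\begin{equation}\label{parts}
\begin{aligned}
\la q(t_k-),z_k(t_k)\ra-\la q(r),z_k(r)\ra
&=\int_r^{t_k}\la q,g(x,u_k)-g(x,u)\ra\,dt\\
&\quad+\int_r^{t_k}\la q,g(x_k,u_k)-g(x,u_k)-\nabla_xg(x,u)z_k\ra\,dt\\
&\quad-\int_r^{t_k}\la q,\nu_k-\nu\ra\,dt+\sum_j\int_{(r,t_k)}\la a_j,z_k\ra\,d\gamma_j .
\end{aligned}
\end{equation}
The first term on the right is nonpositive by (M3). The second is $o(\delta_k)$, because $\nabla_xg$ is continuous and $u_k\to u$ in measure. In the third, both $\nu_k$ and $\nu$ belong to $E(S^-)$, which is orthogonal to $q^-$. We may therefore replace $q$ by $q-q^-$. By (a) and (Z3), this term is at most $\e\delta_k(m(r')-m(r))+o(\delta_k)$.

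For the fourth term, fix $t\in(r,\tau)$ and $j\in I(x(t))$. By (c), every limit point of
\[
\frac{x_{\th'}(t)-x(t)}{\th'-\th}\quad\mbox{as }\th'\to\th
\]
lies within $\e$ of $\xi(r)$. Moreover, $\la a_j,x_{\th'}(t)-x(t)\ra\le0$ for all $\th'$. Letting $\th'$ tend to $\th$ from both sides, we obtain $|\la a_j,\xi(r)\ra|\le\e$. Consequently
\begin{equation}\label{contact}
\limsup_{k\to\infty}\frac{|\la a_j,z_k(t)\ra|}{\delta_k}\le2\e .
\end{equation}
The quotients are uniformly bounded, and $\gamma_j$ is concentrated on the times at which $j$ is active. By Fatou's lemma, the fourth term is at most $2\e\delta_k\sum_j|\gamma_j|((r,\tau))+o(\delta_k)$.

Since $q(t_k-)\to q^-$ and $z_k(r)/\delta_k\to\sigma\xi(r)$, inequality \eqref{left} will follow from
\begin{equation}\label{shift}
\Delta_k^-\le\la q^-,z_k(t_k)\ra+o(\delta_k).
\end{equation}
If $\tau_k\ge\tau$, then $\la q^-,\nu_k\ra=0$ a.e.\ on $(\tau,\tau_k)$ by \eqref{class}, and so
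\[
\Delta_k^--\la q^-,z_k(\tau)\ra=\int_\tau^{\tau_k}\big(\la q^-,\dot x_k\ra-h\big)dt\le\int_\tau^{\tau_k}\big(H(x_k,q^-)-h\big)dt=o(\delta_k).
\]
Here we used $H(x(\tau),q^-)=h$, which follows from (M4). If $\tau_k<\tau$, then \eqref{qx} gives
\[
\Delta_k^--\la q^-,z_k(\tau_k)\ra=\int_{\tau_k}^\tau\big(h-\la q^-,\dot x\ra\big)dt=\int_{\tau_k}^\tau\la q-q^-,\dot x\ra\,dt=o(\delta_k).
\]
This proves \eqref{shift}, and hence \eqref{left}.\medskip

\noindent{\bf Step 5:} {\em The estimate to the right of $\tau$.} Let $\tau<\be$, and now put $t_k:=\max\{\tau,\tau_k\}$. Formula \eqref{parts} holds on $(t_k,r']$, with left-hand side $\la q(r'),z_k(r')\ra-\la q(t_k+),z_k(t_k)\ra$. Its four terms are estimated as before, with $q^+$, $S^+$, $\xi(r')$ in place of $q^-$, $S^-$, $\xi(r)$. Furthermore,
\[
\la q^+,z_k(t_k)\ra-\Delta_k^+=\left\{\begin{array}{ll}
\displaystyle\int_{\tau_k}^\tau\big(\la q^+,\dot x_k\ra-h\big)dt&\mbox{if }\tau_k\le\tau,\\[2.5ex]
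\displaystyle\int_\tau^{\tau_k}\la q-q^+,\dot x\ra\,dt&\mbox{if }\tau_k>\tau,
\end{array}\right.
\]
and this is at most $o(\delta_k)$ for the same reasons as in Step~4. Therefore
\begin{equation}\label{right}
\sigma\chi(r')\le\liminf_{k\to\infty}\frac{\Delta_k^+}{\delta_k}+2\e\big(\mu(r')-\mu(r)\big).
\end{equation}

\noindent{\bf Step 6:} {\em Proof of \eqref{local}.} Let $\al<\tau<\be$. By (M1), $q^+-q^-\in E(x(\tau))$. By \eqref{class}, every constraint active at $x(\tau)$ is also active at $x_k(\tau_k)$. Hence
\begin{equation}\label{jump}
\Delta_k^+-\Delta_k^-=\la q^+-q^-,x_k(\tau_k)-x(\tau)\ra=0 .
\end{equation}
Combining \eqref{left} and \eqref{right}, we get
\[
\sigma\big(\chi(r')-\chi(r)\big)\le4\e\big(\mu(r')-\mu(r)\big).
\]
If $\tau=\be$, then $\Delta_k^-/\delta_k\to\sigma\chi(r')$, and the same inequality follows from \eqref{left}. If $\tau=\al$, then $\Delta_k^+/\delta_k\to\sigma\chi(r)$, and it follows from \eqref{right}. Since $\sigma=\pm1$ was arbitrary, \eqref{local} holds. \qed

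\begin{corollary}\label{env}
In Theorem~{\rm\ref{fv}} let $\be_\th=T$ for all $\th$. For every $\th\in\Theta\setminus Z$ and every multiplier of $(x_\th,u_\th)$ satisfying {\rm(M5)},
\begin{equation}\label{envf}
\frac d{d\th}\ph\big(x_\th(T)\big)=h\frac{d\al_\th}{d\th}-\Big\la q(\al_\th+),\frac d{d\th}\big[x_\th(\al_\th)\big]\Big\ra .
\end{equation}
In particular, if $\Theta$ is an interval and all the processes are extremals with the same initial time and state, then they all have the same cost.
\end{corollary}
{\bf Proof.} For $j\in I(x_\th(T))$ the function $\th'\mapsto\la a_j,x_{\th'}(T)\ra$ has a maximum at $\th$. By (Z2), $\frac d{d\th}x_\th(T)$ is orthogonal to $E(x_\th(T))$. By (M5), the left-hand side of \eqref{pc} thus equals $-\frac d{d\th}\ph(x_\th(T))$, which gives \eqref{envf}. In the last assertion the cost is a locally Lipschitz function of $\th$ whose derivative vanishes a.e. \qed

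\section{Necessary Optimality Conditions}\label{s5}

As in \cite{cmn}, a process $(\ox,\ou)$ feasible for $(P)$ is a {\em $W^{1,2}\times L^2$-local minimizer} if it is optimal among the feasible processes for which $\int(|\dot x-\dot\ox|^2+|u-\ou|^2)\,dt$ is small enough.

The ``only if'' part of Theorem~\ref{main} requires one multiplier satisfying all of (M1)--(M6), for an arbitrary polyhedron. We obtain it by penalization, as in \cite{ac,pfs1,nz,cz,bbr}, with Lemma~\ref{abs} in place of a condition on the angles. Condition (M4) comes from the classical change of time (see \cite{do}), and (M6) from inserting a short sliding arc at the start.

\begin{theorem}\label{nec}
Every $W^{1,2}\times L^2$-local minimizer of $(P)$ is an extremal.
\end{theorem}
{\bf Proof.} We may assume that $t_0=0$.\medskip

\noindent{\bf Step 1:} {\em An enlarged problem.} Let $\Lambda\subset\R\times\R^n$ be the convex cone generated by $\{1\}\times\Sigma(x_0)$, with $0$ included. It is closed because $\Sigma(x_0)$ is compact. Consider the quadruples $w=(\lm,z,u,\omega)$, where $(\lm,z)\in\Lambda$ and $(u,\omega)\colon[0,T]\to U\times[\frac12,\frac32]$ is measurable. They form a complete metric space under
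\[
d(w,w'):=|(\lm,z)-(\lm',z')|+{\rm meas}\{t\mid(u,\omega)(t)\ne(u',\omega')(t)\}.
\]
Let $B$ be the closed ball of a small radius $\rho$ around $\bar w:=(0,0,\ou,1)$. For $w\in B$ let
\begin{equation}\label{aux}
\dot y\in\omega g(y,u)-N(y;C),\qquad y(0)=x_0+z,\qquad\zeta(w):=\lm+\int_0^T\omega\,dt-T .
\end{equation}
We claim that, for suitable $\rho$ and $K$, the point $\bar w$ minimizes on $B$ the function
\[
J_0(w):=\ph(y(T))+K\big(|\zeta(w)|+\lm^2\big).
\]

Write $(\lm,z)=\sum_i\lm_i(1,v_i)$ as a finite sum with $\lm_i\ge0$, $v_i\in\Sigma(x_0)$ and $v_i\in g(x_0,u_i)-N(x_0;C)$. Define a control $\tilde u$ as follows. On $[0,\lm]$ it takes the values $u_i$ on consecutive intervals of lengths $\lm_i$. On $[\lm,T+\zeta]$ it is given by $\tilde u(\lm+\int_0^t\omega)=u(t)$. Afterwards it is constant. Let $\tilde x$ be its trajectory from $x_0$.

For small $\rho$, the polygon that starts at $x_0$ with the velocities $v_i$ lies in $C$ and has the constant active set $I(x_0)$. It therefore solves the sweeping process with the force $g(x_0,\tilde u)$ on $[0,\lm]$. In particular $x_0+z\in C$, and \eqref{contr} gives $|\tilde x(\lm)-x_0-z|\le M^2\lm^2$. Since $N(\cdot;C)$ is a cone, the change of time turns $y$ into a trajectory of $\tilde u$ on $[\lm,T+\zeta]$. Hence
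\[
|\tilde x(T)-y(T)|=O(\lm^2+|\zeta|).
\]
As $\rho\to0$, the changes of time converge uniformly to the identity, with slopes in $[\frac12,\frac32]$. Approximating $\ou$ in $L^1$ by continuous functions shows that $\tilde u\to\ou$ in $L^1(0,T)$, uniformly on $B$. By Proposition~\ref{lip}, $\dot{\tilde x}\to\dot\ox$ in $L^1$. All these functions are uniformly bounded, so the convergence also holds in $L^2$. Thus $\ph(\ox(T))\le\ph(\tilde x(T))$ for small $\rho$, and the claim follows.\medskip

\noindent{\bf Step 2:} {\em Penalization.} Define $J_\e$ in the same way as $J_0$, replacing $N(y;C)$ in \eqref{aux} by $\nabla\Psi_\e(y)$ and $|\zeta|$ by $(\zeta^2+\e^2)^{1/2}$. This function is continuous on $B$, and $J_\e\to J_0$ uniformly by Lemma~\ref{pen}. Ekeland's principle \cite{ek} provides positive numbers $\kappa_\e\to0$ and points $w_\e=(\lm_\e,z_\e,u_\e,\omega_\e)$ such that $d(w_\e,\bar w)\le\kappa_\e$ and $w_\e$ minimizes $J_\e+\kappa_\e d(\cdot,w_\e)$ on $B$. The corresponding penalized trajectories $y_\e$ converge uniformly to $\ox$.

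Put $h_\e:=K\zeta(w_\e)(\zeta(w_\e)^2+\e^2)^{-1/2}\in[-K,K]$, and let
\begin{equation}\label{adj}
\dot q_\e=-\omega_\e\nabla_xg(y_\e,u_\e)^*q_\e+\sum_j\rho_j^\e(y_\e)\la a_j,q_\e\ra a_j,\qquad q_\e(T)=-\nabla\ph(y_\e(T)).
\end{equation}
The penalized equation is smooth in the state. For small $\e$, needle variations therefore give, for a.e.\ $t$ and all $(u,\omega)\in U\times[\frac12,\frac32]$,
\begin{equation}\label{needle}
\omega\big(\la q_\e,g(y_\e,u)\ra-h_\e\big)\le\omega_\e\big(\la q_\e,g(y_\e,u_\e)\ra-h_\e\big)+\kappa_\e .
\end{equation}
Moving $(\lm_\e,z_\e)$ in the direction $(1,v)\in\Lambda$ gives
\begin{equation}\label{init}
\la q_\e(0),v\ra\le h_\e+2K\lm_\e+\kappa_\e|(1,v)|\quad\mbox{for all }v\in\Sigma(x_0).
\end{equation}

\noindent{\bf Step 3:} {\em Passage to the limit.} Since $\rho_j^\e\ge0$, Gronwall's lemma applied backward in time bounds $q_\e$ uniformly. Lemma~\ref{abs}, also applied backward, then bounds the total variations of the measures
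\[
d\gamma_j^\e:=\rho_j^\e(y_\e)\la a_j,q_\e\ra\,dt .
\]
So the $q_\e$ have uniformly bounded variation. Choose a sequence $\e\to0$ with $\sum\kappa_\e<\infty$ along which $h_\e\to h$, $q_\e\to\tilde q$ pointwise on $[0,T]$, $\gamma_j^\e\to\gamma_j$ weak$^*$, and $\eta_j^\e(y_\e)\to\eta_j\ge0$ weakly in $L^2$. For a.e.\ $t$ we then have $(u_\e,\omega_\e)(t)=(\ou(t),1)$ from some term on. Let $q$ be the right continuous representative of $\tilde q$ on $(0,T)$.

If $j\notin I(\ox(t))$, then $\rho_j^\e(y_\e)$ and $\eta_j^\e(y_\e)$ vanish in a fixed neighborhood of $t$ for small $\e$. Hence \eqref{adj} yields (M1), together with
\[
\tilde q(T)-q(T-)\in E(\ox(T)),\qquad q(0+)-\tilde q(0)\in E(x_0).
\]
The first inclusion gives (M5). The second one and \eqref{init} give (M6), because $\Sigma(x_0)\subset E(x_0)^\perp$.

The reaction of $(\ox,\ou)$ equals $\sum_j\eta_ja_j$, and $\eta_j(t)=0$ for a.e.\ $t$ with $j\notin I(\ox(t))$. Since $\eta_j^\e=\frac12(\la a_j,\cdot\ra-c_j)_+\rho_j^\e$, Lemma~\ref{pen} shows that
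\[
\int_0^T\eta_j|\la a_j,q\ra|\,dt=\lim\int_0^T\eta_j^\e(y_\e)|\la a_j,q_\e\ra|\,dt\le\limsup\,O(\e^{1/3})\,|\gamma_j^\e|([0,T])=0 .
\]
This proves (M2). Finally, pass to the limit in \eqref{needle}. The choice $\omega=1$ gives (M3). The choices $u=\ou(t)$ and $\omega=\frac12,\frac32$ give $H(\ox(t),q(t))=h$ a.e., and (M4) follows by right continuity. \qed

\section{Necessary and Sufficient Conditions for Fields}\label{s6}

\begin{definition}
A {\sc field} on a set $\Omega\subset[0,T]\times C$ assigns to each $(t,x)\in\Omega$ with $t<T$ a process on $[t,T]$ that starts at $x$. Its {\sc cost} $W(t,x)$ is the value of $\ph$ at the end of this process, and $W(T,x):=\ph(x)$ for $(T,x)\in\Omega$. The field is {\sc countably Lipschitz} if $\Omega\cap\{t<T\}$ is a countable union of sets $\Omega_i$ on each of which it is a Lipschitz family with the parameter $(t,x)$.
\end{definition}

The sets $\Omega_i$ are arbitrary. The processes of a field may cross, branch or leave $\Omega$, and they need not come from a feedback.

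\begin{theorem}\label{main}
Consider a countably Lipschitz field on $\Omega$ with cost $W$.
\begin{itemize}
\item[\bf(i)] Suppose that its processes are extremals and that $W$ is continuous on $\Omega$. Then
\begin{equation}\label{opt}
W\big(t_0,y(t_0)\big)\le\ph\big(y(T)\big)
\end{equation}
for every trajectory $y$ of \eqref{sw} on an interval $[t_0,T]$ whose graph lies in $\Omega$. In particular, a process of the field is a strong local minimizer if $\Omega$ is a neighborhood of its graph in $[0,T]\times C$.
\item[\bf(ii)] Let $\Omega=[0,T]\times C$. Then all processes of the field are globally optimal if and only if they are all extremals and $W$ is continuous.
\end{itemize}
\end{theorem}
{\bf Proof.} For (i) we follow the idea of Hilbert's invariant integral and use the competitor $y$ as a curve of initial points. The function $w(\th):=W(\th,y(\th))$ is continuous on $[t_0,T]$. The sets
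\[
\Theta_i:=\{\th\in[t_0,T)\mid(\th,y(\th))\in\Omega_i\}
\]
cover $[t_0,T)$. Since $y$ is Lipschitz, the processes of the field that start at $(\th,y(\th))$, $\th\in\Theta_i$, form a Lipschitz family. By Proposition~\ref{lip}, $w$ is Lipschitz on $\Theta_i$.

Almost every $\th\in\Theta_i$ is a two-sided accumulation point of $\Theta_i$ at which \eqref{envf} holds and, by \eqref{slide}, $\dot y(\th)\in\Sigma(y(\th))$. At such a point the derivative of $w$ relative to $\Theta_i$ equals
\[
h-\la q(\th+),\dot y(\th)\ra,
\]
where $(q,h)$ is a multiplier that makes the process starting at $(\th,y(\th))$ an extremal. This number is nonnegative by (M6). Hence the upper right Dini derivative satisfies $D^+w\ge0$ outside a null set $Z\subset[t_0,T)$.

We conclude by Zygmund's monotonicity argument \cite{saks}. Let $\e>0$ and $w_\e(\th):=w(\th)+\e\th$. The set $w_\e(Z)$ is null, since $w_\e$ is Lipschitz on each $\Theta_i$. Suppose that $w_\e(t_0)>w_\e(T)$. Choose a level $\ell\notin w_\e(Z)$ strictly between these two values, and let $\th$ be the last point at which $w_\e=\ell$. Then $D^+w_\e(\th)\le0$. But $\th\notin Z$, so $D^+w_\e(\th)\ge\e$, a contradiction. Letting $\e\to0$ gives $w(t_0)\le w(T)$, which is \eqref{opt}.

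The ``if'' part of (ii) follows from (i). Conversely, optimal processes are extremals by Theorem~\ref{nec}, and their cost is the value function. By \eqref{slide}, \eqref{contr} and Gronwall's lemma, the endpoint is Lipschitz in the initial time and state, uniformly in the control. So the value function is continuous. \qed

The examples in \cite{cmn} have $g(x,u)=u$, and solutions are sought there among very simple controls. In this setting the dependence on the initial data need not be examined at all. Call a process {\em polygonal} if $u$ and $\dot x$ are piecewise constant with finitely many pieces.

\begin{corollary}\label{poly}
Let $g(x,u)=u$, and let $U$ and $\ph$ be semialgebraic. Then both parts of Theorem~{\rm\ref{main}} hold for every field of polygonal processes, whether or not it is countably Lipschitz.
\end{corollary}
{\bf Proof.} Only (i) needs a proof. Take a polygonal extremal and a partition $t_0<\dots<t_N=T$ such that $u$ and $\dot x$ are constant on each open piece. The active set $I$ is then constant on each open piece, and it is contained in the active sets at the two ends. On that piece $q$ varies only along $E(I)$. Replace $q$ there by one of its values at which (M2) and (M3) hold. This preserves (M1)--(M6), now with measures carried by the partition points.

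Thus polygonal extremals with $N$ pieces are described by finitely many numbers: the times $t_i$, the states $x(t_i)$, the values of $u$ and $q$, and $h$. By the Tarski--Seidenberg theorem, these descriptions form a semialgebraic set. The process depends on its description in a locally Lipschitz way, in the sense of \eqref{lipfam}.

Partition this set into finitely many ${\cal C}^1$ manifolds on each of which the map $\pi$ to the initial data $(t_0,x(t_0))$ has constant rank \cite{dm}. By the rank theorem, these manifolds, for all $N$, are covered by countably many Lipschitz charts with coordinates $(p,p')$ in a product of cubes, such that $\pi$ is a bi-Lipschitz function of $p$ alone. By Corollary~\ref{env}, the cost does not depend on $p'$. Fix one value $\bar p'$ in each chart. For each process of the field choose a chart containing one of its descriptions $(p,p')$, and replace the process by the one described by $(p,\bar p')$. The new field is countably Lipschitz, consists of extremals, and has the same cost $W$. Theorem~\ref{main}(i) applies to it. \qed

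\section{Curved Sets and State Constraints}\label{s7}

In the sufficiency proof, polyhedrality was essential only for Proposition~\ref{lip}. If the Lipschitz dependence of the reactions is assumed, the argument covers the complementarity system
\begin{equation}\label{gen}
\dot x=g(x,u)-\sum_{j=1}^s\eta_jb_j(x),\qquad u\in U,\qquad\psi_j(x)\le0,\quad\eta_j\ge0,\quad\eta_j\psi_j(x)=0 .
\end{equation}
Here $\psi_j\in{\cal C}^1$, and the vector fields $b_j$ are bounded, Lipschitz and of class ${\cal C}^1$. The choice $b_j=\nabla\psi_j$ near $C:=\{\psi_1\le0,\dots,\psi_s\le0\}$ corresponds to sweeping by a curved set, as in \cite{pfs2,nz,cz,bbr}. Other choices give oblique reflection, and $b_j=0$ gives ordinary state constraints of any order.

A process is now a triple $(x,u,\eta)$ with bounded measurable $\eta$. Put
\[
I(x):=\{j\mid\psi_j(x)=0\},\qquad E(x):={\rm span}\{\nabla\psi_j(x)\mid j\in I(x)\}.
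\]
In the definition of $\Sigma(x)$, replace $N(x;C)$ by ${\rm cone}\{b_j(x)\mid j\in I(x)\}$. In Definition~\ref{mult}, keep the condition on the supports of $\gamma_j$ and replace the relations in (M1) and (M2) by
\[
dq=-\Big(\nabla_xg(x,u)-\sum_j\eta_j\nabla b_j(x)\Big)^*q\,dt+\sum_j\nabla\psi_j(x)\,d\gamma_j,\qquad\eta_j\la q,b_j(x)\ra=0\ \mbox{ a.e.}
\]
Call a family Lipschitz if the $\eta_\th$ are uniformly bounded and \eqref{lipfam} holds with $(u,\eta)$ in place of $u$.

\begin{theorem}\label{ext}
With these definitions, Theorem~{\rm\ref{fv}}, Corollary~{\rm\ref{env}} and Theorem~{\rm\ref{main}(i)} hold for system \eqref{gen}.
\end{theorem}
{\bf Proof.} Set $\eta=0$ outside $[\al,\be]$, and measure $\eta$ in the $\ell^1$ norm. Estimate \eqref{lipest}, with $\eta$ in place of $\nu$, follows from Gronwall's lemma. Identity \eqref{qx} and the inclusion in \eqref{slide} remain true. We make the following changes in the proof of Theorem~\ref{fv}.

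In (Z3) replace $\nu$ by $\eta$. In \eqref{class} replace $\nu_\th(t)\in E(S^\pm)$ by the requirement that $\eta_{\th,j}(t)=0$ for all $j\notin S^\pm$. In Step~3 take $S^\pm:=\{j\mid\la q^\pm,b_j(x(\tau))\ra=0\}$. In (a) and (b) require that, on $[r,\tau)$, the function $\la q,b_j(x)\ra$ is at most $\e$ in modulus for $j\in S^-$ and is nonzero for $j\notin S^-$.

In \eqref{parts}, the second term becomes the linearization error in $x$ of the whole right-hand side of \eqref{gen}. It is $o(\delta_k)$ because $(u_k,\eta_k)\to(u,\eta)$ boundedly in measure. The third term becomes
\[
-\sum_{j\in S^-}\int_r^{t_k}(\eta_{k,j}-\eta_j)\la q,b_j(x)\ra\,dt\le\e\delta_k\big(m(r')-m(r)\big)+o(\delta_k).
\]
In the fourth term $a_j$ becomes $\nabla\psi_j(x(t))$. For $j\in I(x(t))$ we have
\[
\la\nabla\psi_j(x(t)),x_{\th'}(t)-x(t)\ra\le o(|\th'-\th|).
\]
This gives \eqref{contact} with $2K\e$ in place of $2\e$, where $K\ge1$ bounds all $|\nabla\psi_j|$ along $x$. In the proof of \eqref{shift} we have $\la q^-,\dot x_k\ra\le H(x_k,q^-)+o(1)$ uniformly on $(\tau,\tau_k)$, since $\la q^-,b_j(x_k)\ra\to0$ there for $j\in S^-$. Step~5 changes symmetrically. In \eqref{jump} we get $o(\delta_k)$ in place of $0$, since $\psi_j(x_k(\tau_k))=\psi_j(x(\tau))=0$ for $j\in I(x(\tau))$.

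Thus \eqref{local} holds with $4K\e$ in place of $4\e$, and \eqref{pc} follows. The proofs of Corollary~\ref{env} and Theorem~\ref{main}(i) apply with $\psi_j$ in place of $\la a_j,\cdot\ra-c_j$. \qed

We make no claim about necessity for \eqref{gen}.

\section{Examples}\label{s8}

The two examples show that neither (M4) nor (M6) can be removed from Theorem~\ref{main}(i), even for polygonal fields in the plane. Subscripts of $x$ now denote coordinates.

\begin{example}\label{ex1}\rm
Let $C:=\{x\in\R^2\mid x_2\ge0,\ x_1+x_2\ge0\}$, $g(x,u):=u\,(1,-3)$, $U:=[1,2]$, $\ph(x):=-x_1$ and $T:=2$. The velocity is $u(1,-3)$ in the interior, $u(2,-2)$ on the open left edge $F$, and $u(1,0)$ on the horizontal edge. A trajectory starting from $(-2,2)$ at time $0$ passes through the vertex at the time $\tau$ with $\int_0^\tau u=1$. Its cost is $1-\int_0^2u$. So the only optimal control is $u\equiv2$, with cost $-3$.

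Take {\em any} control that equals $2$ after $\tau$. Put $q:=0$ before $\tau$ and $q:=(1,0)$ from $\tau$ on. Then (M1)--(M3) and (M5) hold. For controls of bounded variation, these are the conditions of \cite[Theorem~7.1]{cmn} with cost multiplier one. The controls equal to a constant $\th\in[1,2]$ before $\tau$ form a Lipschitz family with the cost $2/\th-4$. Hence Corollary~\ref{env} fails without (M4). With (M4), the example is resolved. On the horizontal edge necessarily $q=(1,0)$, so $h=2$. Then (M2) and (M4) force $q=(\frac14,-\frac14)$ on $F$, and (M3) gives $u\equiv2$.

Now consider the field on $\Omega:=\{(t,x)\in[0,T]\times C\mid x_1+2(T-t)>0\}$ that uses $u=1$ on $F$ and $u=2$ elsewhere. Its switching times are piecewise affine in $(t,x)$, so it is countably Lipschitz. Along its trajectories $\dot x_1=2$, and hence its cost $W(t,x)=-x_1-2(T-t)$ is continuous. For the processes that meet $F$ take $q$ as above, and for the others take $q\equiv(1,0)$. All conditions except (M4) hold, with $h:=H(x(t_0),q(t_0+))$ in (M6). Nevertheless $W(0,(-2,2))=-2$, while the optimal trajectory stays in $\Omega$ and has cost $-3$.
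\end{example}

\begin{example}\label{ex2}\rm
Let $C:=\{x\in\R^2\mid x_2\ge0\}$, $g(x,u):=u$, $U:=\{(0,1),(2,-2)\}$ and $\ph(x):=-x_1-x_2$. At boundary points $\Sigma(x)=\{(2,0)\}$.

The constant control $(0,1)$ defines a Lipschitz field on $[0,T]\times C$ with the continuous cost $-x_1-x_2-(T-t)$. Each of its processes satisfies (M1)--(M5), with the unique multiplier $q\equiv(1,1)$, $h=1$. But (M6) fails at boundary initial points, since $\la q,(2,0)\ra=2>h$.

Modify the field by using the constant control $(2,-2)$ whenever $x_2<T-t$. These processes end on the boundary, and they satisfy (M1)--(M6) with $q\equiv(1,0)$ and $h=2$. The remaining processes start in the interior, so they are extremals too. The cost of the new field,
\[
W(t,x)=-x_1-(T-t)-\max\{x_2,\,T-t\},
\]
is continuous. By Theorem~\ref{main}(ii) the new field is globally optimal. Its cost is strictly smaller than that of the first field whenever $x_2<T-t$. Thus the first field is not optimal, although it satisfies every condition except (M6).
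\end{example}

\end{document}
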